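# A Kernel Test that Measures the Bias of Approximate MCMC in Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a kernel Stein discrepancy determines the asymptotic bias of a local Markov chain sampler, in relative entropy, up to factors independent of the dimension $d$. The target is a Gibbs distribution with bounded local interactions that satisfies approximate tensorisation of entropy. The sampler updates randomly chosen coordinates by an arbitrary, unknown local rule with bounded positive rates. It need not be reversible or close to an exact sampler, and nothing is assumed about its mixing time. The resulting test uses only the unnormalised target and thinned output from an arbitrary start. On finite alphabets it detects relative entropy $\varepsilon^2$, and hence total variation distance $\varepsilon$, from $O(\sqrt d/\varepsilon^2)$ samples. This rate is optimal, as is its nonparametric counterpart for continuous coordinates. For Langevin diffusions with non-gradient drift errors, we prove the corresponding equivalence with the Fisher divergence.

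## 1 Introduction

A goodness-of-fit test decides, from samples of a distribution $q$, whether $q$ equals a given target $p$. Chwialkowski, Strathmann and Gretton (2016) and Liu, Lee and Jordan (2016) showed how to do this without the normalising constant of $p$. Their statistic, the kernel Stein discrepancy, builds on Gorham and Mackey (2015) and Oates et al. (2017). The main application in Chwialkowski et al. is approximate Markov chain Monte Carlo (MCMC), where an inexact update makes the chain converge to the wrong law $q$. They propose the test as a measurement of this asymptotic bias.

The difficulty is that a small discrepancy need not mean a small bias. Suitable kernels control weak convergence (Gorham and Mackey, 2017). But no statistic gives useful control in total variation for general $q$, since testing uniformity on $\{0,1\}^d$ already takes order $2^{d/2}$ samples (Paninski, 2008). One might hope that a simple sampler has a simple stationary law. However, approximation usually destroys detailed balance. The stationary law is then a nonequilibrium steady state, which in general has no explicit density and no conditional independence structure.

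Our main result is that the bias of such a law is nevertheless visible to a local test. For a Stein discrepancy $S$ built from neighbourhoods of bounded size, and for the stationary law $q$ of every local sampler,
$$
c\,S(q)^2\le \mathrm{KL}(q\|p)\le C\,S(q)^2 ,
$$
with constants that do not depend on $d$. There is no additive error and no smallness assumption on the bias. We use this to estimate $\mathrm{KL}(q\|p)$ within constant factors from correlated, non-stationary output, at the optimal testing rate.

The central step is a pointwise identity, Lemma 3.2. It writes a sum of squared violations of the balance equation as a sum of local Stein functions, plus a term that vanishes on average along the chain. We combine it with two known tools. One is the relative entropy method of Holley (1971) and Yau (1991), which Gonçalves et al. (2022), among others, have applied to steady states. The other is Herbst's concentration argument (Ledoux, 2001).

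Several lines of earlier work are related. Efficient identity tests are known when $q$ is itself assumed to be a graphical model (Daskalakis and Pan, 2017; Daskalakis et al., 2019; Canonne et al., 2020). Under that assumption, global divergences can be bounded by sums of local ones (Ding et al., 2021). In our setting this covers reversible samplers. Blanca et al. (2023) allow any $q$, under our assumption of entropy tensorisation, but need an oracle for the conditionals of $q$.

For irreversible dynamics on the infinite lattice, Künsch (1984) proved a qualitative statement: if one Gibbs measure is stationary, then all translation-invariant stationary measures are Gibbs. Quantitative comparisons of two chains give upper bounds on the bias, and require access to their transitions (Rudolf and Schweizer, 2018; Bresler and Nagaraj, 2019; Biswas and Mackey, 2024). Stationarity equations have also been used as losses for fitting diffusions (Lorch et al., 2024; Bleile et al., 2026). Finally, local and discrete Stein kernels appear in Wang et al. (2018) and Yang et al. (2018), and our weights are those of interaction screening (Vuffray et al., 2016).

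**Paper outline.** Section 2 defines the discrepancy and the test, and states the results. Section 3 proves the main theorems. Section 4 gives examples, including two that show the limits of the equivalence. Supporting proofs are in the Appendix.

## 2 Test Definition: Discrepancy and Threshold

### 2.1 Stein Discrepancy for Local Samplers

Let $(\mathcal X,\pi_0)$ be a standard Borel probability space. The state space is $\mathcal X^d$, with reference measure $\pi=\pi_0^{\otimes d}$, and $\|\cdot\|$ is the norm of $L^2(\pi)$. We write $x^{i,y}$ for $x$ with its $i$th coordinate replaced by $y$, and
$$
A_if(x)=\int f(x^{i,y})\,\pi_0(dy),\qquad D_i=I-A_i .
$$
Fix a graph $G$ on the coordinates, with closed balls $B_r(i)$, and let $m=\max_i|B_4(i)|$. A function is *$r$-local at $i$* if it depends only on the coordinates in $B_r(i)$. Fix $\Lambda\ge2$ and $\kappa\ge1$.

**(A1) Target.** The density of $p$ with respect to $\pi$ is proportional to $e^{-U}$. Here $U=\sum_\Gamma U_\Gamma(x_\Gamma)$ is a sum over the cliques of $G$, and $|U_\Gamma|\le\Lambda$.

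**(A2) Sampler.** The chain $(X_t)_{t\ge0}$ has generator $L=\sum_iL_i$, where
$$
L_if(x)=\int c_i(x,y)\,[f(x^{i,y})-f(x)]\,\pi_0(dy).
$$
The rate $c_i(\cdot,y)$ is $1$-local at $i$, and $\Lambda^{-1}\le c_i\le\Lambda$.

**(A3) Tensorisation.** With $P_if=\mathbb E_p[f\mid x_{-i}]$, every bounded $f>0$ satisfies
$$
\mathbb E_p\Big[f\log\frac f{\mathbb E_pf}\Big]\le\kappa\sum_i\mathbb E_p\Big[f\log\frac f{P_if}\Big].
$$

Assumption (A2) describes a random-scan sampler run at the ticks of a Poisson clock. Subject to the rate bounds, it includes Gibbs updates with wrong or rounded conditionals, and Metropolis updates with subsampled acceptance tests. The tester knows $G$ and $U$, but not the rates. The chain has a unique stationary law $q$, by Lemma 3.1.

Assumption (A3) concerns the target alone. It holds with $\kappa$ independent of $d$ for weak interactions (Caputo et al., 2015), and for Ising models throughout the interior of the tree uniqueness region (Chen et al., 2021).

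Put $w_i=\exp(\sum_{\Gamma\ni i}U_\Gamma)$. Since $w_ip$ does not depend on $x_i$,
$$
A_i\varphi=0\quad\Longrightarrow\quad P_i(w_i\varphi)=0. \tag{1}
$$
Let $\mathcal F_i$ consist of the bounded functions $\varphi$ that are $4$-local at $i$ and satisfy $A_i\varphi=0$. The Stein discrepancy is
$$
S(q)=\sup\Big\{\mathbb E_q\sum_iw_i\varphi_i:\ \varphi_i\in\mathcal F_i,\ \sum_i\|\varphi_i\|^2\le1\Big\}.
$$

If $\mathcal X$ is finite and $\pi_0$ is uniform, then $\mathcal F_i$ has reproducing kernel
$$
k_i(x,y)=\big(|\mathcal X|1_{x_i=y_i}-1\big)\prod_{j\in B_4(i)\setminus\{i\}}|\mathcal X|1_{x_j=y_j}.
$$
Hence $S(q)^2=\mathbb E\,h_p(Z,Z')$ for independent $Z,Z'\sim q$, where
$$
h_p(x,y)=\sum_iw_i(x)k_i(x,y)w_i(y). \tag{2}
$$
If $\mathcal X=[0,1]$ and $U$ is differentiable, then $\sum_iw_i\varphi_i=T_pg$ for the usual Stein operator $T_pg=\operatorname{div}g+g\cdot\nabla\log p$, with $g_i=w_i\int_0^{x_i}\varphi_i$.

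We also need a measure of how far the sampler is from preserving $p$. Define
$$
R_i(x)=\int\Big[c_i(x^{i,y},x_i)\frac{w_i(x)}{w_i(x^{i,y})}-c_i(x,y)\Big]\pi_0(dy),
$$
$$
R=\sum_iR_i,\qquad \delta^2=\sum_i\|D_iR\|^2 .
$$
Thus $R(x)$ is the net rate of probability flow into $x$ under $p$, divided by $p(x)$.

**Theorem 2.1.** *Assume (A1)–(A3). There is a constant $C$, depending only on $m$ and $\Lambda$, such that*
$$
\frac{S(q)^2}{C\kappa}\le\mathrm{KL}(q\|p)\le C\kappa^3S(q)^2 .
$$
*The same bounds hold with $\delta$ in place of $S(q)$. Moreover, writing $q_B,p_B$ for marginals,*
$$
\mathrm{KL}(q\|p)\le C\kappa^3\sum_i\mathrm{KL}\big(q_{B_4(i)}\,\big\|\,p_{B_4(i)}\big).
$$

The bias can therefore be found up to constant factors in two ways: from the output of the sampler, through $S$, or from its update rule, through $\delta$.

### 2.2 Testing with Correlated Samples

Fix $0<\varepsilon\le1$. We consider two cases.

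**(F)** The set $\mathcal X$ is finite with at least two elements, and $\pi_0$ is uniform. Put $\mathcal V_i=\mathcal F_i$ and
$$
n_*=\sqrt d/\varepsilon^2 .
$$

**(H)** The set $\mathcal X$ is $[0,1]$ with Lebesgue measure, and all $U_\Gamma$ and $c_i$ have Hölder norm of order $s>0$ at most $\Lambda$. Take a grid of mesh $1/N$, where $N=\lceil(d/\varepsilon^2)^{1/(2s)}\rceil$. Let $\mathcal V_i\subset\mathcal F_i$ consist of the functions that, on each cell, are polynomials of degree less than $s$ in each variable. Put
$$
n_*=\frac{\sqrt d}{\varepsilon^2}\Big(\frac d{\varepsilon^2}\Big)^{m/(4s)} .
$$

In both cases define $h_p$ by (2), with $k_i$ the reproducing kernel of $\mathcal V_i\subset L^2(\pi)$. The statistic is computed as follows.

1. Run $M\ge2$ independent copies $X^1,\dots,X^M$ of the sampler from any common initial law.
2. Draw independent uniform phases $\vartheta_a\in[0,1]$. With thinning interval $\tau$, record $Z^a_j=X^a_{(j+\vartheta_a)\tau}$ for $j=1,\dots,n$.
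3. Average the kernel over pairs from different chains:
$$
\widehat S^2=\frac1{M(M-1)n^2}\sum_{a\ne b}\sum_{j,l=1}^nh_p(Z^a_j,Z^b_l).
$$

**Theorem 2.2.** *Assume (A1)–(A3), and (F) or (H). There is a constant $C_*$, depending only on $m,\Lambda,\kappa$ and on $|\mathcal X|$ or $s$, with the following property. If $n\ge n_*$ and $\tau\ge C_*\log(2d/\varepsilon)$, then with probability at least $1-C_*/M$,*
$$
C_*^{-1}\mathrm{KL}(q\|p)-C_*\varepsilon^2\le\widehat S^2\le C_*\big(\mathrm{KL}(q\|p)+\varepsilon^2\big).
$$

For a test of level $\alpha$, take $M\ge C_*/\alpha$ and reject when $\widehat S^2>2C_*\varepsilon^2$. With probability at least $1-\alpha$, the test accepts if $\mathrm{KL}(q\|p)\le\varepsilon^2$ and rejects if $\mathrm{KL}(q\|p)>3C_*^2\varepsilon^2$. By Pinsker's inequality, the latter holds whenever the total variation distance exceeds $2C_*\varepsilon$. The thinned samples are not assumed to be close to independent or stationary.

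The sample size cannot be improved beyond constants.

**Proposition 2.3.** *Let $p=\pi$ and let $\varepsilon$ be smaller than a constant. In case (F) let $G$ be arbitrary, and in case (H) let it be a disjoint union of cliques of size $m$. Suppose a test based on $n$ independent draws from $q$ distinguishes $q=p$ from $\mathrm{KL}(q\|p)\ge\varepsilon^2$ for all admissible samplers, with both errors at most $1/3$. Then $n\ge c\,n_*$, with $c>0$ independent of $d$ and $\varepsilon$.*

### 2.3 Langevin Samplers

For diffusions, the Fisher divergence $\mathcal I(q\|p)=\mathbb E_q|\nabla\log(q/p)|^2$ takes the place of relative entropy. Let $\mathcal X=\mathbb R/\mathbb Z$ with Lebesgue measure, and let $q$ be the stationary law of
$$
dX_t=(\nabla\log p+v)(X_t)\,dt+\sqrt2\,dW_t .
$$
The drift error $v$ need not be a gradient. Define
$$
S_{\rm loc}(q)=\sup\Big\{\mathbb E_qT_pg:\ g_i\text{ smooth and $4$-local at }i,\ \sum_i\|g_i\|^2\le1\Big\}.
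$$

**Theorem 2.4.** *Assume (A1) and (A3). Suppose that $v_i$ is $1$-local at $i$, and that all $U_\Gamma$ and $v_i$ are smooth with $C^1$ norm at most $\Lambda$. Then, with $C=C(m,\Lambda)$,*
$$
C^{-1}S_{\rm loc}(q)^2\le\mathcal I(q\|p)\le C\kappa^2S_{\rm loc}(q)^2,\qquad \mathrm{KL}(q\|p)\le C\kappa^3S_{\rm loc}(q)^2 .
$$

A weaker, linear bound holds on $\mathbb R^d$ without locality. Let $\mathcal F$ be a reproducing kernel Hilbert space of bounded $C^1$ functions with bounded gradients. Let $S_p(q)=\sup_{\|f\|_{\mathcal F^d}\le1}\mathbb E_qT_pf$ be the discrepancy of Chwialkowski et al. Consider a generator $a:\nabla^2+b\cdot\nabla$, with $b$ continuous, $a$ symmetric and $C^1$, and $I\preceq a\preceq\Lambda I$. Its drift error is $v=b-\operatorname{div}a-a\nabla\log p$.

**Proposition 2.5.** *Let $p$ and $q$ be positive $C^1$ densities, with $q$ stationary for this generator. Suppose $v$, $\nabla\log p$ and $\nabla\log q$ lie in $L^2(q)$. Then*
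$$
\mathcal I(q\|p)\le\inf_{f\in\mathcal F^d}\Big\{\mathbb E_q|v-f|^2+2\|f\|_{\mathcal F^d}\,S_p(q)\Big\}.
$$

Liu et al. (2016) bound the Fisher divergence when $\nabla\log(q/p)\in\mathcal F^d$. Here the kernel only has to approximate the error made by the sampler. The proof uses the projection identity of Bogachev and Röckner (1995).

## 3 Proofs of the Main Results

Constants $c,C>0$ may change from line to line. They depend only on $m$ and $\Lambda$ unless stated otherwise, and we have not tried to make them small.

A *sparse family* is a list of at most $d$ sets of coordinates, each of size at most $2m$, such that every coordinate lies in at most $2m$ of the sets. For $r\le4$, the balls $B_r(i)$ form one.

### 3.1 Stein Discrepancy for Local Samplers

Changing the coordinates in a set $B$ changes $U$ by at most $C|B|$. Hence $c\le p_B\le C$ whenever $|B|\le2m$. The next lemma, proved in the Appendix, gives similar bounds for the sampler.

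**Lemma 3.1.** *Let $f\ge0$ be bounded and depend on $k$ coordinates. For every initial law and $t\ge0$,*
$$
(t/\Lambda)^ke^{-k\Lambda t}\,\mathbb E_\pi f\le\mathbb Ef(X_t)\le C_k\big(\mathbb E_\pi f+e^{-t/(2\Lambda)}\|f\|_\infty\big),
$$
*where $C_k$ depends only on $k$ and $\Lambda$.*

For $k=d$ the lower bound is Doeblin's condition, so $q$ exists and is unique. Starting the chain from $q$ shows that its density is bounded above and away from zero. It also shows that $c\le q_B\le C$ for $|B|\le2m$. For $k\le 2m$, the Markov property gives
$$
\mathbb Ef(X_t)\ge c\,\mathbb E_\pi f\qquad(t\ge1). \tag{3}
$$

Each $R_j$ is $1$-local at $j$ and bounded by $C$. For bounded $f$,
$$
A_j\big[w_j^{-1}(L_jf-R_jf)\big]=0. \tag{4}
$$
Indeed, with $x_{-j}$ fixed, both $A_j[w_j^{-1}L_jf]$ and $A_j[w_j^{-1}R_jf]$ equal
$$
\iint w_j(z)^{-1}c_j(z,y)\,[f(y)-f(z)]\,\pi_0(dy)\pi_0(dz).
$$
By (1), it follows that $\mathbb E_pLf=\mathbb E_p[Rf]$. In particular $\mathbb E_pR=0$.

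Write $r_i=D_iR=\sum_{j\in B_1(i)}D_iR_j$. This function is $2$-local at $i$ and bounded by $C$. It satisfies $A_ir_i=0$, and $\delta^2=\sum_i\|r_i\|^2$.

**Lemma 3.2.** *Let $F=\sum_iw_ir_i$. There are $\varphi_j\in\mathcal F_j$ with $\sum_j\|\varphi_j\|^2\le C\delta^2$ such that, at every point,*
$$
\sum_iw_ir_i^2=LF+\sum_jw_j\varphi_j. \tag{5}
$$

*Proof.* Put $f_i=w_ir_i$ and $Q_i=\sum_{j\in B_2(i)}R_j$. Since $f_i$ is $2$-local at $i$, we have $L_jf_i=0$ for $j\notin B_2(i)$. Therefore
$$
Lf_i=\sum_{j\in B_2(i)}(L_jf_i-R_jf_i)+Q_if_i .
$$
Every term of $R$ that depends on $x_i$ occurs in $Q_i$. Thus $Q_i=A_iQ_i+r_i$, and
$$
Q_if_i=w_ir_iA_iQ_i+w_ir_i^2 .
$$
Summing over $i$ gives (5), with
$$
\varphi_j=-r_jA_jQ_j-w_j^{-1}\sum_{i\in B_2(j)}(L_jf_i-R_jf_i). \tag{6}
$$

This function is bounded and $4$-local at $j$. The operator $A_j$ annihilates the first term, because $A_jQ_j$ does not depend on $x_j$ and $A_jr_j=0$. It annihilates the second term by (4). So $\varphi_j\in\mathcal F_j$.

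Finally, $|L_jf|\le\Lambda(A_j|f|+|f|)$, so $\|L_jf\|\le2\Lambda\|f\|$. Hence $\|\varphi_j\|\le C\sum_{i\in B_2(j)}\|r_i\|$. Square and sum over $j$. ∎

Next we show that relative entropy controls local differences, in any dimension.

**Lemma 3.3.** *Let $(B_i)$ be a sparse family and let $\nu\ll p$. Put $\varrho_i=d\nu_{B_i}/dp_{B_i}$ and $H_i^2=\mathbb E_p(\sqrt{\varrho_i}-1)^2$. Then*
$$
\sum_iH_i^2\le C\kappa\,\mathrm{KL}(\nu\|p). \tag{7}
$$
*Consequently, for bounded functions $g_i$ of $x_{B_i}$,*
$$
\Big|(\mathbb E_\nu-\mathbb E_p)\sum_ig_i\Big|\le C\sqrt{\kappa\,\mathrm{KL}(\nu\|p)}\,\Big(\sum_i\big(\|g_i\|^2+\mathbb E_\nu g_i^2\big)\Big)^{1/2}. \tag{8}
$$

*Proof.* Let $\psi_i=\min(\sqrt{\varrho_i}-1,1)\in[-1,1]$. Pointwise,
$$
\psi_i^2\le(\sqrt{\varrho_i}-1)^2\le(\varrho_i-1)\psi_i .
$$
Put $\Psi=\sum_i\psi_i$ and $H^2=\sum_iH_i^2$. Then $\sum_i\mathbb E_p\psi_i^2\le H^2\le(\mathbb E_\nu-\mathbb E_p)\Psi$.

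Fix $0<\lambda\le1$. Let $f=e^{\lambda\Psi}$ and $u_j=\lambda\sum_{i:\,j\in B_i}\psi_i$, so that $|u_j|\le2m$. Among positive functions $f'$ of $x_{-j}$, the quantity $\mathbb E_p[f\log(f/f')-f+f']$ is minimised by $f'=P_jf$. Taking $f'=fe^{-u_j}$ gives
$$
\mathbb E_p\Big[f\log\frac f{P_jf}\Big]\le\mathbb E_p\big[f(u_j-1+e^{-u_j})\big]\le C\,\mathbb E_p[fu_j^2].
$$
Changing one coordinate changes $-U+\lambda\Psi$ by at most $C$. The law proportional to $fp$ therefore has marginal density at most $C$ on each $B_i$, and so $\mathbb E_p[f\psi_i^2]\le C\,\mathbb E_pf\,\mathbb E_p\psi_i^2$. By (A3), for some $C_0\ge1$,
$$
\frac d{d\lambda}\Big(\frac1\lambda\log\mathbb E_pe^{\lambda\Psi}\Big)=\frac{\mathbb E_p[f\log(f/\mathbb E_pf)]}{\lambda^2\,\mathbb E_pf}\le C_0\kappa H^2 .
$$
Integration yields $\log\mathbb E_pe^{\lambda(\Psi-\mathbb E_p\Psi)}\le C_0\kappa\lambda^2H^2$. The variational formula for relative entropy now gives
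$$
\lambda H^2\le\mathrm{KL}(\nu\|p)+C_0\kappa\lambda^2H^2 .
$$
The choice $\lambda=1/(2C_0\kappa)$ proves (7).

For (8), factor $\varrho_i-1=(\sqrt{\varrho_i}-1)(\sqrt{\varrho_i}+1)$ to obtain
$$
|(\mathbb E_\nu-\mathbb E_p)g_i|\le H_i\big(2\mathbb E_\nu g_i^2+2\mathbb E_pg_i^2\big)^{1/2}. \tag{9}
$$
Sum over $i$, and use Cauchy–Schwarz and $p_{B_i}\le C$. ∎

To apply (8) to $R$, we need a decomposition into small local terms. The terms $R_i$ will not do, since they can be large while their sum vanishes. Instead put $\bar r_i=A_1\cdots A_{i-1}r_i$. This function is $2$-local at $i$ and bounded by $C$, and $\|\bar r_i\|\le\|r_i\|$. The sum telescopes to $\sum_i\bar r_i=R-\mathbb E_\pi R$. Since $\mathbb E_pR=0$, every law $\nu$ satisfies
$$
\mathbb E_\nu R=(\mathbb E_\nu-\mathbb E_p)\sum_i\bar r_i. \tag{10}
$$

**Lemma 3.4.** *Suppose $\varrho=d\nu/dp$ is bounded above and away from zero. Then*
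$$
\mathbb E_\nu L\log\varrho\le-\frac c\kappa\mathrm{KL}(\nu\|p)+C\sqrt{\kappa\,\mathrm{KL}(\nu\|p)}\,\Big(\delta^2+\sum_i\mathbb E_\nu\bar r_i^2\Big)^{1/2}.
$$

*Proof.* Let $\theta(u)=u-1-\log u\ge0$. Since $\mathbb E_\nu[L\varrho/\varrho]=\mathbb E_pL\varrho=\mathbb E_\nu R$,
$$
\mathbb E_\nu L\log\varrho=\mathbb E_\nu R-\sum_i\mathbb E_\nu\int c_i(x,y)\,\theta\Big(\frac{\varrho(x^{i,y})}{\varrho(x)}\Big)\pi_0(dy).
$$
By (A1) and (A2), $c_i(x,y)\ge c\,p(y\mid x_{-i})$. The $i$th term of the sum is thus at least
$$
c\,\mathbb E_p[\varrho\log\varrho-\varrho P_i\log\varrho]\ge c\,\mathbb E_p\Big[\varrho\log\frac\varrho{P_i\varrho}\Big],
$$
by Jensen's inequality. By (A3), the sum is at least $(c/\kappa)\mathrm{KL}(\nu\|p)$. The term $\mathbb E_\nu R$ is bounded by (10) and (8). ∎

*Proof of Theorem 2.1.* Write $S=S(q)$ and $\mathrm{KL}=\mathrm{KL}(q\|p)$. We prove three inequalities.

First, take expectations under $q$ in (5). Stationarity gives $\mathbb E_qLF=0$, and the local marginals of $q$ are bounded below. Hence
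$$
c\,\delta^2\le\mathbb E_q\sum_iw_ir_i^2=\mathbb E_q\sum_jw_j\varphi_j\le C\delta S,
$$
so $\delta^2\le CS^2$.

Second, apply (9) with $\nu=q$ and $B_i=B_4(i)$. For $\varphi\in\mathcal F_i$ it gives $|\mathbb E_qw_i\varphi|\le CH_i\|\varphi\|$. By (7),
$$
S^2\le C\sum_iH_i^2\le C\kappa\,\mathrm{KL}.
$$

Third, apply Lemma 3.4 with $\nu=q$. Its left side vanishes, and $\sum_i\mathbb E_q\bar r_i^2\le C\delta^2$. Hence $\mathrm{KL}\le C\kappa^3\delta^2$.

Together these prove both equivalences. The last claim follows from $S^2\le C\sum_iH_i^2$ and $H_i^2\le\mathrm{KL}(q_{B_i}\|p_{B_i})$. ∎

The first inequality did not use (A3). Thus, under (A1) and (A2) alone, $S(q)=0$ forces $R=0$ almost everywhere, and hence $q=p$.

### 3.2 Testing with Correlated Samples

Here constants may also depend on $\kappa$, and on $|\mathcal X|$ or $s$. The following lemma, proved in the Appendix, replaces a mixing assumption. It compares the chain with $p$ after a logarithmic time, whether or not the chain has approached $q$.

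**Lemma 3.5.** *There are $c,C>0$ such that the following holds with $\eta_t=de^{-ct}$. Let $g_i$ be bounded functions on the sets of a sparse family, with $\mathbb E_p\sum_ig_i=0$. For every initial law and $t\ge0$,*
$$
\Big|\mathbb E\sum_ig_i(X_t)\Big|\le C(\delta+\eta_t)\Big[\Big(\sum_i\|g_i\|^2\Big)^{1/2}+\eta_t\max_i\|g_i\|_\infty\Big].
$$

*Proof of Theorem 2.2.* We have $k_i(x,x)\le K$, where $K=|\mathcal X|^m$ in case (F) and $K=CN^m\ge1$ in case (H). Thus $\dim\mathcal V_i\le K$ and $n\ge c\sqrt{dK}/\varepsilon^2$. Choose $C_*$ large enough that $\tau\ge1$, and that $\eta_t$ and $e^{-t/(2\Lambda)}$ are at most $\varepsilon/K$ for $t\ge\tau$. Put $\sigma=\delta+\varepsilon$.

Let $(e_{il})_l$ be an orthonormal basis of $\mathcal V_i$. Define $\xi_i=(w_ie_{il})_l$ and $\xi=(\xi_i)_i$, so that $h_p(x,y)=\langle\xi(x),\xi(y)\rangle$. The vectors $Y^a=n^{-1}\sum_j\xi(Z^a_j)$ are independent and identically distributed. Call their mean $\mu$ and their covariance $\Sigma$. The statistic is the average of $\langle Y^a,Y^b\rangle$ over $a\ne b$, so
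$$
\mathbb E\widehat S^2=|\mu|^2,\qquad\operatorname{Var}\widehat S^2=\frac{4\mu^\top\Sigma\mu}M+\frac{2\|\Sigma\|_{\rm HS}^2}{M(M-1)}. \tag{11}
$$

*Step 1: moments at a fixed time.* We claim that, for any initial law and $t\ge\tau$,
$$
|\mathbb E\xi(X_t)|\le C\sigma,\qquad\|\mathbb E\,\xi\xi^\top(X_t)\|_{\rm HS}^2\le Cd(K+\sigma^2). \tag{12}
$$
For the first bound, take a unit vector $z=(z_i)$ and apply Lemma 3.5 to $g_i=\langle z_i,\xi_i\rangle$. These functions are centred under $p$, with $\|g_i\|\le C|z_i|$ and $\|g_i\|_\infty\le C\sqrt K$.

For the second bound, consider the blocks $\Theta_{ij}=\mathbb E\,\xi_i\xi_j^\top(X_t)$. By Lemma 3.1 and Cauchy–Schwarz, each block has operator norm at most $C$, so $\|\Theta_{ij}\|_{\rm HS}^2\le CK$. At most $Cd$ pairs have $B_4(i)\cap B_4(j)\ne\emptyset$, and these contribute at most $CdK$.

Divide the remaining pairs into $d$ classes according to $j-i$ modulo $d$. Within one class, the sets $B_4(i)\cup B_4(j)$ form a sparse family. Take matrices $W_{ij}$, indexed by this class, with $\sum\|W_{ij}\|_{\rm HS}^2=1$. Put $g_{ij}=\xi_i^\top W_{ij}\xi_j$.

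Since $\xi_j$ does not depend on $x_i$, (1) gives $\mathbb E_pg_{ij}=0$. The products $e_{il}e_{jl'}$ are orthonormal, so $\|g_{ij}\|\le C\|W_{ij}\|_{\rm HS}$. Also $\|g_{ij}\|_\infty\le CK$. By Lemma 3.5 and duality, the sum of $\|\Theta_{ij}\|^2_{\rm HS}$ over the class is at most $C\sigma^2$. Summing over classes proves (12).

*Step 2: the covariance.* Consider one chain. Let $\mu_j$ be the conditional mean of $\xi(Z_j)$ given the phase, $X_0$ and $Z_1,\dots,Z_{j-1}$. By the Markov property and (12), $|\mu_j|\le C\sigma$. In particular $|\mu|\le C\sigma$.

Write $Y=Y'+Y''$, where $Y'=n^{-1}\sum_j\mu_j$. Then $Y''$ is an average of martingale differences, so
$$
\Sigma\preceq\mathbb E\,YY^\top\preceq2\,\mathbb E\,Y'Y'^\top+\frac2{n^2}\sum_j\mathbb E\,\xi\xi^\top(Z_j).
$$
The Hilbert–Schmidt norm is monotone on positive semidefinite matrices. Using (12) and $\varepsilon\le\min(1,\sigma)$,
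$$
\|\Sigma\|_{\rm HS}\le C\sigma^2+\frac{C\sqrt{d(K+\sigma^2)}}n\le C\sigma^2+C\varepsilon^2(1+\sigma)\le C\sigma^2 .
$$
By (11), $\operatorname{Var}\widehat S^2\le C\sigma^4/M$.

*Step 3: the mean.* Let $\varphi'_j$ be the orthogonal projection onto $\mathcal V_j$ of the function $\varphi_j$ in (6). Then
$$
\|\varphi_j-\varphi_j'\|_\infty\le C\varepsilon/\sqrt d. \tag{13}
$$
In case (F) the difference is zero. In case (H), formula (6) shows that $\varphi_j$ has Hölder norm at most $C$. The projection onto all piecewise polynomials of the given degree commutes with $A_j$, so it maps $\varphi_j$ to $\varphi'_j$. It is bounded in the supremum norm and fixes Taylor polynomials on each cell. The error is thus at most $CN^{-s}$, which gives (13).

Let $\bar\nu$ be the law of $X_t$ averaged over $t\in[\tau,(n+1)\tau]$. Because of the random phase, $\mu=\mathbb E_{\bar\nu}\xi$. Integrate (5) against $\bar\nu$, and use (3) and Dynkin's formula:
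$$
c\,\delta^2\le\frac{\mathbb EF(X_{(n+1)\tau})-\mathbb EF(X_\tau)}{n\tau}+\mathbb E_{\bar\nu}\sum_jw_j\varphi'_j+\mathbb E_{\bar\nu}\sum_jw_j(\varphi_j-\varphi_j').
$$
Since $\mathbb E_pF=0$, Lemma 3.5 bounds the first term by $C\sigma^2/\tau$. The second is at most $C\delta|\mu|$. By Lemma 3.5 and (13), the third is at most $C\sigma\varepsilon$. Hence
$$
\sigma^2\le C\big(\sigma^2/\tau+\sigma|\mu|+\sigma\varepsilon\big).
$$
For $C_*$ large, the first term on the right can be absorbed. This leaves $\sigma^2\le C_1(|\mu|^2+\varepsilon^2)$.

*Step 4: conclusion.* By Chebyshev's inequality, $|\widehat S^2-|\mu|^2|\le\sigma^2/(2C_1)$ with probability at least $1-C/M$. On this event,
$$
\frac{\sigma^2}{2C_1}-\varepsilon^2\le\widehat S^2\le C\sigma^2 .
$$
By Theorem 2.1, $\sigma^2$ is within constant factors of $\mathrm{KL}(q\|p)+\varepsilon^2$. ∎

### 3.3 Langevin Samplers

*Proof of Theorem 2.4.* Put $T_jg=\partial_jg-g\,\partial_jU$. Let $s_j$ be the supremum of $\mathbb E_qT_jg$ over smooth $g$ that are $4$-local at $j$ and have $\|g\|\le1$. Then $S_{\rm loc}^2=\sum_js_j^2$. Write $\bar s_i=\sum_{j\in B_2(i)}s_j$.

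The generator is $L=\sum_jL_j$, with $L_jf=T_j\partial_jf+v_j\partial_jf$. Define $R_j=-T_jv_j$, which is $1$-local at $j$ and bounded by $C$. Define $R,r_i,\bar r_i,Q_i$ from these as before. The analogue of (4) is
$$
L_jf-R_jf=T_j(\partial_jf+v_jf). \tag{14}
$$

*Step 1: marginals.* The density $q$ is smooth and positive. For $|B|\le2m$, its marginal solves $\Delta q_B=\operatorname{div}(\bar b\,q_B)$, where $\bar b$ is the conditional mean, given $x_B$, of the drift of these coordinates. We have $|\bar b|\le C$.

Harnack's inequality for nonnegative solutions (Gilbarg and Trudinger, 2001, Theorem 8.20) gives $\sup q_B\le C\inf q_B$, so $c\le q_B\le C$. The operator $\nabla\Delta^{-1}\operatorname{div}$ is bounded on $L^r$ of the torus for $1<r<\infty$. Hence $\|\nabla q_B\|_{L^{4m}}\le C$.

Since $\mathbb E_qT_jg=-\mathbb E_q[g\,\partial_j\log(q/p)]$, the upper bound on marginals gives $S_{\rm loc}^2\le C\mathcal I$. Each conditional of $p$ is a bounded perturbation of the uniform law on the circle, so it satisfies a logarithmic Sobolev inequality with constant $C$ (Holley and Stroock, 1987). With (A3), this gives $\mathrm{KL}\le C\kappa\mathcal I$.

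*Step 2: the residual.* Let $\|\cdot\|_1$ be the norm of the Sobolev space $H^1(\pi)$, and $\|\cdot\|_{-1}$ its dual norm. The operators $A_j$ contract both. We show that
$$
\|r_i\|_{-1}\le C\bar s_i. \tag{15}
$$
If $\varphi\in\mathcal F_i$ is smooth, then $w_i\varphi=T_i(w_i\int_0^{x_i}\varphi)$. Therefore
$$
|\mathbb E_qw_i\varphi|\le Cs_i\|\varphi\|. \tag{16}
$$
Let $\chi$ be smooth and $2$-local at $i$, with $A_i\chi=0$, and put $f=w_i\chi$. Stationarity and (14) give
$$
0=\sum_{j\in B_2(i)}\mathbb E_qT_j(\partial_jf+v_jf)+\mathbb E_q\big[w_i\big(\chi A_iQ_i+D_i(\chi r_i)\big)\big]+\mathbb E_q[w_iA_i(\chi r_i)].
$$
The first two terms are at most $C\bar s_i\|\chi\|_1$ in absolute value, by the definition of $s_j$ and by (16). The last term equals $\mathbb E_\pi[\omega\chi r_i]$, where $\omega=A_i(w_iq_{B_2(i)})$.

Given a smooth $\zeta$ that is $2$-local at $i$, choose $\chi=D_i\zeta/\omega$. This is allowed because $\omega$ does not depend on $x_i$. Step 1 gives $\omega\ge c$ and $\|\nabla\omega\|_{L^{4m}}\le C$. The Hölder and Sobolev inequalities, in dimension at most $m$, then give $\|\chi\|_1\le C\|\zeta\|_1$. As $\mathbb E_\pi[\omega\chi r_i]=\mathbb E_\pi[\zeta r_i]$, this proves (15).

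*Step 3: the Fisher divergence.* With $\varrho=q/p$, we have $L\log\varrho=L\varrho/\varrho-|\nabla\log\varrho|^2$. Taking expectations under $q$ and using (14) gives $\mathcal I=\mathbb E_qR$. By (10),
$$
\mathcal I\le\sum_i\|r_i\|_{-1}\,\|q_{B_2(i)}-p_{B_2(i)}\|_1. \tag{17}
$$
Let $B=B_2(i)$, and let $H_i$ be as in Lemma 3.3 for $\nu=q$ and the sets $B_3(i)$. For $j\in B$ and a smooth function $g$ of $x_B$,
$$
\int g\,\partial_j(q_B-p_B)=-\mathbb E_qT_jg-(\mathbb E_q-\mathbb E_p)[g\,\partial_jU].
$$
By (9), this is at most $(s_j+CH_i)\|g\|$. Likewise $\|q_B-p_B\|\le CH_i$. Using (7) and Step 1,
$$
\sum_i\|q_{B_2(i)}-p_{B_2(i)}\|_1^2\le C\big(S_{\rm loc}^2+\kappa\,\mathrm{KL}\big)\le C\kappa^2\mathcal I .
$$
Together with (15) and (17), this yields $\mathcal I\le C\kappa S_{\rm loc}\sqrt{\mathcal I}$, and the theorem follows. ∎

## 4 Examples

### Errors in the couplings

Let $p$ be uniform on $\{-1,1\}^d$, and let $c_i(x,y)=1+y\sum_jW_{ij}x_j$. Here $W$ is supported on the edges of $G$, and $\sum_j|W_{ij}|\le1/2$. Direct computation gives
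$$
R=\sum_{i<j}(W_{ij}+W_{ji})x_ix_j,\qquad\delta^2=\|W+W^\top\|_{\rm HS}^2 .
$$
By Theorem 2.1, $\mathrm{KL}(q\|p)$ is within constant factors of $\|W+W^\top\|^2_{\rm HS}$. A comparison of each update with the exact Gibbs update measures $\|W\|^2_{\rm HS}$ instead. That can be of order $d$ when the bias is zero.

### Simultaneous updates

The equivalence can fail if all coordinates are updated at once. Gallager (1963) showed that, for some $\gamma>0$ and infinitely many $\ell$, there is an $\ell\times2\ell$ binary matrix $H$ with three ones per column and six per row, any $\lfloor\gamma\ell\rfloor$ columns of which are linearly independent over $\mathbb F_2$.

Let $p$ be uniform on pairs $(u,z)\in\mathbb F_2^\ell\times\mathbb F_2^{2\ell}$, so that $d=3\ell$. In one step, draw $u'$ uniformly and set $z'=H^\top u+e$, where $e$ has independent Bernoulli$(0.05)$ entries. Each coordinate follows a strictly positive local rule on a graph of degree at most six.

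Under the stationary law, $u$ is uniform and independent of $z$, and any $\lfloor\gamma\ell\rfloor$ coordinates are jointly uniform. Hence $S(q)=0$ for large $\ell$. However, the entropy of $z$ is at most $\ell+0.58\ell$ bits, so $\mathrm{KL}(q\|p)\ge d/11$. Theorem 2.1 does apply when the same rules are used one coordinate at a time, in random order.

### Low temperature

Assumption (A3) cannot be dropped. Let $p$ be the zero-field Ising model on a two-dimensional torus below the critical temperature, so that $\operatorname{Var}_p(\sum_ix_i)\ge cd^2$. A Gibbs sampler with a spurious field $b$ has stationary law $q\propto p\,e^{b\sum_ix_i}$. Its conditionals differ from those of $p$ by $O(b)$, so $S(q)^2\le Cdb^2$. As $b\to0$, however, $\mathrm{KL}(q\|p)\sim\frac12b^2\operatorname{Var}_p(\sum_ix_i)$. The ratio $\mathrm{KL}/S^2$ is then at least of order $d$.

## Appendix: Proofs

*Proof of Lemma 3.1.* We use induction on $k$, the case $k=0$ being trivial. Let $f$ depend on a set $B$ of $k\ge1$ coordinates, and put $y(t)=\mathbb Ef(X_t)$. By (A2),
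$$
\sum_{i\in B}(\Lambda^{-1}A_if-\Lambda f)\le Lf\le\sum_{i\in B}(\Lambda A_if-\Lambda^{-1}f).
$$
Each $A_if$ depends on $k-1$ coordinates and has the same mean under $\pi$ as $f$. The induction hypothesis gives
$$
(e^{k\Lambda t}y)'\ge k\Lambda^{-k}t^{k-1}\mathbb E_\pi f,
$$
$$
y'\le-\Lambda^{-1}y+k\Lambda C_{k-1}\big(\mathbb E_\pi f+e^{-t/(2\Lambda)}\|f\|_\infty\big).
$$
Integrating proves both bounds, with $C_k=1+2k\Lambda^2C_{k-1}$. ∎

*Proof of Lemma 3.5.* Let $\mathcal E$ be the event that every coordinate is updated during $[0,t/2]$, counting updates that return the same value. Each coordinate is updated at rate at least $1/\Lambda$, so $\beta=\mathbb P(\mathcal E^c)\le de^{-t/(2\Lambda)}$.

The contribution of $\mathcal E^c$ to the expectation is at most $\beta d\max_i\|g_i\|_\infty$. This is at most $\eta_t^2\max_i\|g_i\|_\infty$ if the constant in $\eta_t$ is at most $1/(4\Lambda)$. If $\beta>1/2$, twice this quantity bounds the whole expectation. We may therefore assume $\beta\le1/2$.

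Expand the law at time $t/2$ over the sequence $i_1,\dots,i_l$ of updated coordinates. Bound the holding probabilities by one and the rates by $\Lambda$. On $\mathcal E$ the sequence contains every coordinate, so $A_{i_1}\cdots A_{i_l}f=\mathbb E_\pi f$. Hence, for $f\ge0$,
$$
\mathbb E[f(X_{t/2});\mathcal E]\le\sum_l\frac{(\Lambda dt/2)^l}{l!}\,\mathbb E_\pi f=e^{\Lambda dt/2}\,\mathbb E_\pi f .
$$
Let $\nu_u$ be the law of $X_{t/2+u}$ given $\mathcal E$, and put $y(u)=\mathrm{KL}(\nu_u\|p)$. Since $p\ge e^{-Cd}$, we have $y(0)\le Cd(1+t)$.

The density $\varrho_u=d\nu_u/dp$ evolves under the adjoint of $L$, which is a bounded operator on $L^\infty(p)$. For $u>0$ it is bounded away from zero, by Lemma 3.1. So $y$ is continuous on $[0,\infty)$, and $y'=\mathbb E_{\nu_u}L\log\varrho_u$ for $u>0$. Lemmas 3.4 and 3.1, with Young's inequality, give
$$
y'\le-c'y+C\big(\delta^2+de^{-u/(2\Lambda)}\big).
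$$
It follows that
$$
y(t/2)\le C\delta^2+Cd(1+t)e^{-c''t}\le C(\delta+\eta_t)^2,
$$
provided the constant in $\eta_t$ is small enough. Now apply (8) to $\nu_{t/2}$, and bound $\mathbb E_{\nu_{t/2}}g_i^2$ by Lemma 3.1. ∎

*Proof of Proposition 2.3.* We use the random sign construction of Ingster (1987); case (F) is the known bound for product distributions (Canonne et al., 2020). Put $\gamma=C_1\varepsilon/\sqrt d$, where $C_1$ is a large constant.

In case (F), fix a nonzero function $\psi:\mathcal X\to[-1,1]$ of mean zero. Let the blocks $b$ be single coordinates, put $J=1$, and set $\rho_b=1+\gamma z_b\psi(x_b)$.

In case (H), let the blocks be the cliques. Fix a smooth nonzero $\psi$ of mean zero, supported in $(0,1)^m$, with $|\psi|\le1$. Put $N'=\lfloor(c_0/\gamma)^{1/s}\rfloor$ and $J=(N')^m$, and set
$$
\rho_b=1+\gamma\sum_{l\in\{0,\dots,N'-1\}^m}z_{bl}\,\psi(N'x_b-l).
$$

In both cases $z$ is a vector of signs and $q_z=\prod_b\rho_b$. The rates $c_i(x,y)=\rho_b(x^{i,y})$, for $i\in b$, are reversible with respect to $q_z$. For small $c_0$ and $\varepsilon$ they lie in $[1/2,3/2]$, and in case (H) their Hölder norm is at most $2$. They are therefore admissible. Moreover $\mathrm{KL}(q_z\|\pi)\ge cd\gamma^2\ge\varepsilon^2$.

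For independent uniform sign vectors $z,z'$,
$$
1+\chi^2\big(\mathbb E_zq_z^{\otimes n}\,\big\|\,\pi^{\otimes n}\big)\le\mathbb E\exp\Big(\frac{n\gamma^2\|\psi\|^2}J\langle z,z'\rangle\Big)\le\exp\Big(\frac{n^2\gamma^4d}{2J}\Big).
$$
A test with both errors at most $1/3$ forces this $\chi^2$ divergence to be at least $4/9$. Hence $n\ge c\sqrt{dJ}/\varepsilon^2\ge c'n_*$. ∎

*Proof of Proposition 2.5.* Put $u=\nabla\log(q/p)$. Stationarity and integration by parts give
$$
\mathbb E_q[\nabla\phi\cdot(v-au)]=0
$$
for smooth, compactly supported $\phi$. By mollification this extends to Lipschitz $\phi$ of compact support.

Take $\phi$ to be $\log(q/p)$, truncated to $[-M,M]$ and multiplied by a smooth cutoff at radius $r$. The term containing the gradient of the cutoff is $O(M/r)$. Let $r\to\infty$ and then $M\to\infty$. Since $u,v\in L^2(q)$, dominated convergence gives $\mathbb E_q[u\cdot au]=\mathbb E_q[u\cdot v]$.

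For $f\in\mathcal F^d$, integration by parts also gives $\mathbb E_q[u\cdot f]=-\mathbb E_qT_pf$. Hence
$$
\mathcal I\le\mathbb E_q[u\cdot v]\le\tfrac12\mathcal I+\tfrac12\mathbb E_q|v-f|^2+\|f\|_{\mathcal F^d}\,S_p(q),
$$
and rearranging proves the claim. ∎
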